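# Long Memory Selects Efficient Play on Recurrent Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a population that plays a finite symmetric game on a large connected graph of bounded degree. Players revise their strategies by the death–birth rule, except that a neighbor is judged by a discounted average of its past payoffs. Fitness is any smooth positive function of this average with positive derivative, so selection need not be weak. The memory is sufficiently long, but it stays fixed as the graph grows.

On uniformly recurrent graphs, such as two-dimensional tori, every contest between two strategies is won by the one that earns more against itself, whatever the other payoffs are. A single mutant of that strategy takes over with probability bounded away from zero, and the reverse invasion is exponentially unlikely. In particular, cooperation wins the prisoner's dilemma whenever the benefit $b$ exceeds the cost $c$. On uniformly transient graphs this principle fails.

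On graphs that look locally like a vertex-transitive graph with return probability $r$, cooperation wins if $b/c>(1+r)/(2r)$. This bound is sharp on expanders, and it is sharp on all such graphs when the payoffs are small. It equals $k/2$ on $k$-regular graphs whose girth tends to infinity, and no graphs of maximum degree $k$ need more.

The proofs treat the dynamics as a voter model with slowly changing conductances.

## 1 Introduction

In the prisoner's dilemma, a cooperator pays $c$ to give $b>c$ to its opponent, and a defector pays and gives nothing. Everybody is better off when all cooperate, yet defection is dominant. Two standard explanations for cooperation are the patience of players in a repeated game and the locality of interactions on a network.

For the second explanation, Ohtsuki, Hauert, Lieberman and Nowak [15] proposed that death–birth updating on a $k$-regular graph favors cooperation under weak selection when $b/c>k$. Manshadi and Saberi [14] asked which features of the network are responsible. For a linearized rule on graphs of girth at least 7, they obtained an advantage for cooperation when $b/c>k^2/(k-1)$ and the selection strength is $n^{-4-\gamma}$. They argued that short cycles work against cooperation.

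In these models the game is repeated, but a player's success is only its current payoff. In this paper, success is the discounted average of the payoffs that the player has collected. Players still just copy a neighbor. They do not reciprocate, punish or look ahead. We ask which networks lead such a population to the efficient outcome.

For graphs of bounded degree and a long enough memory, the answer is governed by *the recurrence of the random walk*. On uniformly recurrent graphs, the strategy with the higher payoff against itself wins in every game and for every smooth fitness function with positive derivative. Dominance and risk dominance play no role. With many strategies whose payoffs against themselves are distinct, the best one takes over from any positive initial fraction. On uniformly transient graphs, some prisoner's dilemma with $b>c$ is won by defection.

For the prisoner's dilemma on locally homogeneous graphs we identify the threshold $(1+r)/(2r)$, where $r$ is the return probability of the walk. Cooperation wins above it. Defection wins below it if the graphs are expanders or the payoffs are small. Thus with long memory the cycles of the graph do matter, in the direction opposite to the one suggested in [14]. Among graphs of maximum degree $k$, regular expanders of large girth are the hardest for cooperation, with threshold exactly $k/2$.

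The analysis does not expand in the strength of selection. If the averaged payoffs are frozen, the dynamics is a reversible voter model, and it has an exact martingale [1]. Selection acts only through the slow change in the weights of this martingale. We show that the change produces a gain proportional to the Green function of the graph, against a loss that does not grow with the Green function. Our estimates use resolvent correctors, in the spirit of Kipnis and Varadhan [11]. The role of recurrence goes back to the clustering theorem for the voter model [10].

Without memory, Chen [6] proved that the weak-selection threshold on large $k$-regular graphs is $(n-2)/(n/k-2)$, regardless of cycles. Allen et al. [2] found the weak-selection threshold on every weighted graph. Cox, Durrett and Perkins [7] proved the rule $b/c>k$ on $\mathbb Z^d$, $d\ge3$, for small fixed selection. Simulations have shown that payoff memory can help cooperation on lattices [8, 16]. Lehmann [12] analyzed, by inclusive fitness under weak selection, the related effect of behaviors with long-lasting consequences. In economics, imitation is known to support efficient play in particular classes of games, through memory [3, 5] or through local interaction [4, 9]. We know of no earlier recurrence criterion for efficiency, or of an earlier derivation of the threshold $(1+r)/(2r)$.

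## 2 Problem Definition and Preliminaries

The players are the $n$ vertices of a connected simple graph $G=(V,E)$ with degrees $d_i\le k$, where $k\ge3$. Let $\mathrm{vol}=\sum_i d_i$, and let $P$ be the transition matrix of simple random walk.

A *game* is a finite set of strategies with a payoff matrix $A$. We write $w(s)=A(s,s)$. Player $i$ uses strategy $X_i(t)$ at time $t$ and earns at rate
$$u_i=\frac1{d_i}\sum_{j\sim i}A(X_i,X_j).$$
In the prisoner's dilemma, $A(\mathsf C,\mathsf C)=b-c$, $A(\mathsf C,\mathsf D)=-c$, $A(\mathsf D,\mathsf C)=b$ and $A(\mathsf D,\mathsf D)=0$, with $b>c>0$.

A *fitness function* is a $C^2$ function $F$ with $F>0$ and $F'>0$ on a compact interval $J$ that has $0$ in its interior. All payoffs are assumed to lie in $J$. Examples are $F(u)=1-\epsilon+\epsilon u$, wherever it is positive, and $F(u)=e^{\epsilon u}$ for any $\epsilon>0$. On regular graphs, total payoffs are covered by rescaling $F$.

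**Imitation of Long-Run Success.** Fix a discount rate $\alpha>0$, so that the memory has length $1/\alpha$. The *record* of player $i$ is
$$U_i(t)=\alpha\int_{-\infty}^t e^{-\alpha(t-\tau)}u_i(\tau)\,d\tau ,\qquad\text{so that}\qquad \dot U_i=\alpha(u_i-U_i).$$
A player keeps its record when it changes strategy. Put $f_i=F(U_i)$. Each player $i$ updates at rate 1, and copies its neighbor $j$ with probability
$$Q_{ij}=\frac{f_j}{\sum_{h\sim i}f_h}.$$
With $u_i$ in place of $U_i$, this is the death–birth rule of [15].

At negative times everybody uses an *incumbent* strategy $s_0$. At time 0, an arbitrary set of $m\ge1$ players switches to other strategies. From any state, consensus is reached within unit time with probability bounded below by a positive number depending on $G$ and $F$. So the consensus time $T$ has an exponential tail. The strategy that remains *takes over*.

A *family* is a sequence of graphs as above, with $k$ fixed and $n\to\infty$.

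**Definition 2.1.** Strategy $s$ *beats* $s'$ on a family if there are $\kappa,\alpha_0>0$ such that the following hold for each $\alpha\le\alpha_0$ and all $n\ge n_0(\alpha)$.

1. If the incumbent is $s'$ and $m$ players switch to $s$, then $s$ takes over with probability at least $1-e^{-\kappa\alpha m}$.
2. If the incumbent is $s$ and $m\le\kappa n$ players switch to $s'$, then $s'$ takes over with probability at most $e^{-\kappa\alpha n}$.
3. In both cases $\mathbb E\,T\le n/(\kappa\alpha)$.

For comparison, a single neutral mutant takes over with probability of order $1/n$.

For $\lambda>0$, define the Green function
$$g_\lambda(i)=\big[(\lambda+I-P)^{-1}\big]_{ii}=\sum_{t\ge0}(1+\lambda)^{-t-1}(P^t)_{ii}.$$
For a family, put
$$g_-=\sup_{\lambda>0}\liminf_{n\to\infty}\min_i g_\lambda(i),\qquad g_+=\sup_{\lambda>0}\limsup_{n\to\infty}\max_i g_\lambda(i).$$
The family is *uniformly recurrent* if $g_-=\infty$, and *uniformly transient* if $g_+<\infty$. It is a family of *expanders* if the second largest eigenvalue of $P$ is at most $1-\mu$ for a fixed $\mu>0$.

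A family is *homogeneous* if there is an infinite vertex-transitive graph $G_\infty$ such that, for each radius, all balls of that radius in all large members are isomorphic to the ball in $G_\infty$. Then $g_-=g_+=1/(1-r)$, where $r$ is the probability that the walk on $G_\infty$ returns to its start. So every homogeneous family is either uniformly recurrent or uniformly transient.

**Notation.** The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the family, the game, $F$ and parameters fixed in a proof, but never on $\alpha$, $n$ or $m$. The same holds for $O(\cdot)$, which for a vector refers to its norm. Unmarked integrals are over $t\in[0,\infty)$. Let $R$ be the number of edges whose endpoints use different strategies. Put
$$\pi_i=f_i\sum_{j\sim i}f_j,\qquad \langle v,h\rangle=\sum_i d_iv_ih_i,\qquad \langle v,h\rangle_\pi=\sum_i\pi_iv_ih_i,$$
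$$\|\nabla v\|^2=\sum_{ij\in E}(v_i-v_j)^2,\qquad \mathcal E(v,h)=\sum_{ij\in E}f_if_j(v_i-v_j)(h_i-h_j),$$
and $\mathcal E(v)=\mathcal E(v,v)$. The norms $\|\cdot\|$ and $\|\cdot\|_\pi$ are comparable, and so are $\|\nabla v\|^2$ and $\mathcal E(v)$.

Since $\pi_iQ_{ij}=f_if_j$ on edges, $Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, and $\langle v,(I-Q)v\rangle_\pi=\mathcal E(v)$. Let $L=2(\max A-\min A)\max_J F'/F$. The weights change slowly:
$$\Big|\frac{d}{dt}(f_if_j)\Big|\le L\alpha f_if_j,\qquad |\dot\pi_i|\le L\alpha\pi_i. \tag{2.1}$$

**Drifts.** The *state* consists of $X$ and finitely many discounted averages of functions of $X$. For a function $\Phi$ of the state that is $C^1$ in the averages, the drift $\mathcal L\Phi$ is the sum of two parts. The *jump part* comes from strategy changes, and the *flow part* from the motion of the averages. The process $\Phi(t)-\Phi(0)-\int_0^t\mathcal L\Phi$ is a martingale. After time $T$ the averages converge exponentially fast, so all the integrals below converge.

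A martingale has *size* $\sigma$ if it is a compensated sum of jumps that occur at strategy changes and are at most $\sigma$ in absolute value. For two processes, we write
$$Y\preceq Y'\ \text{ at cost }\sigma\qquad\text{if}\qquad \int Y\le\int Y'+M(\infty)+\sigma m\quad\text{a.s.}$$
for some martingale $M$ of size $\sigma$. These relations can be added, chained and multiplied by positive constants, and the costs add or multiply accordingly.

## 3 Main Theorems

**Theorem 3.1.** *Fix a family and a fitness function.*

*(a) Suppose the family is uniformly recurrent. Then in every game, $s$ beats $s'$ whenever $w(s)>w(s')$.*

*Suppose further that the numbers $w(s)$ are distinct, and let $s^*$ have the largest. For every $\eta>0$ there are $\kappa,\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$, all large $n$, any incumbent, and any configuration at time 0 in which at least $\eta n$ players use $s^*$, the strategy $s^*$ takes over with probability at least $1-e^{-\kappa\alpha n}$.*

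*(b) Suppose the family is uniformly transient. Then there is a prisoner's dilemma with $b>c$ in which $\mathsf D$ beats $\mathsf C$.*

To state the threshold for the prisoner's dilemma, put
$$\Theta(g)=\frac{2g-1}{2g-2},\qquad \Theta(\infty)=1.$$
We always have $g_->1$, by Proposition 8.1. For a homogeneous family, $\Theta(g_\pm)=(1+r)/(2r)$.

**Theorem 3.2.** *Fix a family, a fitness function and $b>c>0$.*

*(a) If $b/c>\Theta(g_-)$, then $\mathsf C$ beats $\mathsf D$.*

*(b) If $b/c<\Theta(g_+)$ and the graphs are expanders, then $\mathsf D$ beats $\mathsf C$.*

*(c) If $b/c<\Theta(g_+)$, then for every sufficiently small $\epsilon>0$, $\mathsf D$ beats $\mathsf C$ in the game with benefit $\epsilon b$ and cost $\epsilon c$.*

In (c), $\epsilon$ is fixed before $\alpha$ and $n$. Theorem 3.1(b) follows from (c) by choosing $1<b/c<\Theta(g_+)$.

**Main Proof Ideas.** Assign a number $\zeta(s)$ to each strategy and put $z_i=\zeta(X_i)$. The jump part of the drift of $\sum_i\pi_iz_i$ is
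$$\sum_i\sum_{j\sim i}f_if_j(z_j-z_i)=0. \tag{3.1}$$
So this sum drifts only because the weights $\pi_i$ move. When a region passes to a strategy with a larger $w$, its records begin to rise, and that strategy gains weight. Payoffs from mixed encounters can work against this, but they occur only along the $R$ edges of disagreement.

To make this precise, let $\bar z$ be the discounted average of $z$ at rate $\alpha$, formed in the same way as $U$, and let $y=z-\bar z$.

**Claim 3.3.** *Take $\zeta=w$. Let $H$ be a $C^1$ function on $J$ with $H'>0$, let $\Lambda'=F^2H'$, and put*
$$Z=\sum_i\pi_i\big(H(z_i)-H(\bar z_i)\big)+\sum_i d_i\Lambda(\bar z_i).$$
*Then $\int\mathcal LZ\ge\alpha\int(\kappa\|y\|^2-CR)$ almost surely.*

The next lemma compares the gain $\|y\|^2$ with the loss $R$. It uses a second average. Let $K=\max(1,5L)$ and $\beta=K\alpha$. Let $\tilde z$ be the discounted average of $z$ at rate $\beta$, and let $\tilde y=z-\tilde z$. For $\lambda>0$, put
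$$\Gamma=(\lambda+I-Q)^{-1},\qquad N_\lambda=\sum_i\Gamma_{ii}\sum_{j\sim i}f_if_j(z_i-z_j)^2 .$$
Let $f_-$ and $f_+$ be the values of $F$ at the smallest and the largest payoff.

**Lemma 3.4.** *For any $\zeta$ there is $C_0$, depending only on $k$, $F$ and $\max|\zeta|$, such that:*

1. *$(f_-/f_+)^2g_\lambda(i)\le\Gamma_{ii}\le(f_+/f_-)^2g_\lambda(i)$;*
2. *$\int\|\nabla\bar z\|^2\le\int\|\nabla\tilde z\|^2$ and $\int\|\tilde y\|^2\le\int\|y\|^2$;*
3. *$\mathcal E(\tilde z)\preceq2\beta\|\tilde y\|_\pi^2$ at cost $C_0$;*
4. *$N_\lambda\preceq3\|\tilde y\|_\pi^2$ at cost $C_0/\lambda$, for every $\lambda\ge\beta$;*
5. *$(2-5L/K)\|\tilde y\|_\pi^2\preceq N_\beta$ at cost $C_0/\beta$.*

The last lemma converts a drift bound into probabilities. Write $Z_s$ for the limit $Z(\infty)$ when $s$ takes over.

**Lemma 3.5.** *Let $Z$ be a function of the state with $|Z|\le C_1n$ and with jumps at most $C_1$. Suppose $\kappa_1\alpha R\preceq\mathcal LZ$ at cost $\sigma$, where $\sigma\le C_1$ and $\kappa_1\alpha\le C_1$. Then for $h\ge0$,*
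$$\mathbb P\big(Z(\infty)\le Z(0)-\sigma m-h\big)\le \exp\Big(-\frac{\kappa_1\alpha h}{8C_1^2}\Big),\qquad \mathbb E\,T\le\frac{3C_1n}{\kappa_1\alpha}.$$
*Consequently, $s$ beats $s'$ if, in the contest between them, for all small $\alpha$ and $n\ge n_0(\alpha)$, these hypotheses hold for both incumbents and*
$$Z_s-Z_{s'}\ge\kappa n,\qquad Z(0)\ge\begin{cases}Z_{s'}+(\sigma+\kappa)m&\text{if }s_0=s',\\ Z_s-Cm&\text{if }s_0=s.\end{cases} \tag{3.2}$$

These three statements are proved in Sections 4–6. Theorem 3.2 is proved in Section 7.

**Proof of Theorem 3.1(a).** For the first assertion, restrict the game to $\{s,s'\}$. Then $w$ is injective in both assertions. Take $\zeta=w$, and take $Z$ from Claim 3.3.

By Lemma 3.4(1), $N_\lambda\ge\kappa R\min_ig_\lambda(i)$, with $\kappa$ independent of $\lambda$. Parts (4) and (2) then give
$$\kappa R\min_i g_\lambda(i)\preceq\|y\|^2\qquad\text{at cost }C/\lambda,$$
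whenever $\alpha\le\lambda/K$. By recurrence, we can fix $\lambda$ so that $\min_ig_\lambda(i)$ exceeds any given constant for all large $n$. With Claim 3.3, this yields
$$\alpha R\preceq\mathcal LZ\qquad\text{at cost }C\alpha. \tag{3.3}$$

Put $w_0=w(s_0)$. At time 0 all records equal $w_0$, so
$$Z(0)=F(w_0)^2\sum_id_i\big(H(z_i(0))-H(w_0)\big)+\mathrm{vol}\cdot\Lambda(w_0),\qquad Z_s=\mathrm{vol}\cdot\Lambda(w(s)).$$
For the first assertion take $H(u)=u$. Then (3.2) holds for small $\alpha$, and Lemma 3.5 applies.

For the second assertion, let $w^*=w(s^*)$. Let $\delta\in(0,1)$ be smaller than the gap between $w^*$ and the other values of $w$. Choose $H$ and $\Lambda$ with
$$H(\min J)=\Lambda(\min J)=0,\qquad H(w^*-\delta)\le\delta,\qquad H(w^*)=1 .$$
With constants independent of $\delta$, we have $H(w(s))\le\delta$ and $0\le\Lambda(w(s))\le C\delta$ for $s\ne s^*$. We also have
$$\Lambda(w^*)\ge(1-\delta)F(w^*-\delta)^2\ge F(w^*)^2-C\delta.$$
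Hence, for any incumbent, $Z(0)\ge f_-^2\eta n-C\delta n$, while $Z_s\le C\delta n$ for $s\neq s^*$. Fix $\delta$ so small that $Z(0)-Z_s\ge f_-^2\eta n/2$ for all $s\ne s^*$. For small $\alpha$, the cost in (3.3) is at most $f_-^2\eta/4$. Lemma 3.5 with $h=f_-^2\eta n/4$ completes the proof. ∎

## 4 Proof of Claim 3.3

By (3.1), applied to $H\circ w$, the jump part of $\mathcal LZ$ vanishes. Since $\dot{\bar z}=\alpha y$,
$$\mathcal LZ=\sum_i\dot\pi_i\big(H(z_i)-H(\bar z_i)\big)+\alpha\sum_i\big(d_iF(\bar z_i)^2-\pi_i\big)H'(\bar z_i)\,y_i. \tag{4.1}$$

Say that a process $v$, indexed by vertices or by edges, is *of boundary order* if the time integral of its sum of squares is at most $C\int R$. The vector $e=u-z$ is bounded, and it vanishes at each vertex that agrees with all its neighbors. So it is of boundary order, and so are the edge differences of $z$.

Both of these vanish at negative times, and discounted averaging is a contraction of $L^2(dt)$. Therefore the discounted average $\bar e$ is of boundary order, as are the edge differences of $\bar z$ and of $y$.

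We have $U=\bar z+\bar e$ and $\dot U=\alpha(y+e-\bar e)$. Hence
$$\frac{\dot\pi_i}{\alpha}=\sum_{j\sim i}\Big[F'(U_i)F(U_j)(y_i+e_i-\bar e_i)+F(U_i)F'(U_j)(y_j+e_j-\bar e_j)\Big].$$
In this formula, drop $e$ and $\bar e$, replace $U_i$ and $U_j$ by $\bar z_i$, and replace $y_j$ by $y_i$. All terms are bounded, $F$ and $F'$ are Lipschitz, and degrees are at most $k$. So each step makes an error of boundary order. The same replacement applies to $\pi_i$. Thus the two vectors
$$\alpha^{-1}\dot\pi_i-2d_iF(\bar z_i)F'(\bar z_i)\,y_i\qquad\text{and}\qquad\pi_i-d_iF(\bar z_i)^2$$
are of boundary order.

Finally, $y_i(H(z_i)-H(\bar z_i))\ge\kappa y_i^2$ and $|H(z_i)-H(\bar z_i)|\le C|y_i|$. Substituting in (4.1),
$$\mathcal LZ\ge\alpha\big(\kappa\|y\|^2-\|y\|\,\|v\|\big)$$
for some $v$ of boundary order. The claim follows from $\|y\|\|v\|\le\frac\kappa2\|y\|^2+\frac1{2\kappa}\|v\|^2$. ∎

## 5 Proof of Lemma 3.4

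**Part (1).** We have the variational formula
$$\frac{\Gamma_{ii}}{\pi_i}=\max_h\big\{2h_i-\lambda\|h\|_\pi^2-\mathcal E(h)\big\}. \tag{5.1}$$
The same formula with $f\equiv1$ gives $g_\lambda(i)/d_i$. The quadratic form in (5.1) lies between $f_-^2$ and $f_+^2$ times the form for $f\equiv1$. Also $f_-^2d_i\le\pi_i\le f_+^2d_i$. This proves (1).

**Part (2).** Each edge difference of $z$ is a bounded function of time with compact support. Averaging at rate $\alpha$ multiplies its Fourier transform by $\alpha/(\alpha+\mathrm i\nu)$, whose modulus increases with $\alpha$.

Next, $y_i$ is the convolution of $e^{-\alpha t}\mathbf 1_{t\ge0}$ with the finite signed measure $dz_i$, which includes the jump at time 0. The multiplier is now $1/(\alpha+\mathrm i\nu)$, whose modulus decreases with $\alpha$. Since $\beta\ge\alpha$, Plancherel's theorem gives both inequalities.

**Part (3).** The jump part of the drift of $\|\tilde y\|_\pi^2$ is
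$$\sum_i\sum_{j\sim i}f_if_j\big[(z_j-\tilde z_i)^2-(z_i-\tilde z_i)^2\big]=2\mathcal E(z,\tilde z).$$
The flow part is $\sum_i(\dot\pi_i-2\beta\pi_i)\tilde y_i^2$. The function $\|\tilde y\|_\pi^2$ is nonnegative, tends to 0, and has jumps at most $C_0$. By (2.1) and $L\alpha\le\beta/5$,
$$\mathcal E(z,\tilde z)\preceq\tfrac{11}{10}\,\beta\,\|\tilde y\|_\pi^2\qquad\text{at cost }C_0 .$$

Now $z=\tilde z+\beta^{-1}\dot{\tilde z}$, and the edge differences of $\tilde z$ vanish at times $0$ and $\infty$. Integration by parts gives
$$\int\mathcal E(z,\tilde z)=\int\sum_{ij\in E}\Big(f_if_j-\frac1{2\beta}\frac d{dt}(f_if_j)\Big)(\tilde z_i-\tilde z_j)^2\ \ge\ \tfrac9{10}\int\mathcal E(\tilde z).$$
Part (3) follows after enlarging $C_0$.

**Parts (4) and (5).** Fix $\lambda\ge\beta$ and consider
$$\Phi=\langle\tilde y,\Gamma\tilde y\rangle_\pi=\max_h\big\{2\langle\tilde y,h\rangle_\pi-\lambda\|h\|_\pi^2-\mathcal E(h)\big\}.$$
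When $i$ copies $j$, $\Phi$ changes by
$$2\pi_i(\Gamma\tilde y)_i(z_j-z_i)+\pi_i\Gamma_{ii}(z_j-z_i)^2.$$
The matrix $\Gamma$ is nonnegative with row sums $1/\lambda$, so these jumps are at most $C_0/\lambda$. Also $0\le\Phi(0)\le C_0m/\lambda$ and $\Phi(\infty)=0$. Therefore
$$\mathcal L\Phi\preceq0\quad\text{and}\quad0\preceq\mathcal L\Phi,\qquad\text{both at cost }C_0/\lambda. \tag{5.2}$$

The jump part of $\mathcal L\Phi$ is $N_\lambda-2\langle\Gamma\tilde y,(I-Q)z\rangle_\pi$. The motion of $\tilde z$ contributes $-2\beta\Phi$. Let $e_1$ be the contribution of the motion of $f$. It is obtained by differentiating the expression in braces at the maximizer $h=\Gamma\tilde y$. By (2.1),
$$|e_1|\le2L\alpha\|\tilde y\|_\pi\|\Gamma\tilde y\|_\pi+L\alpha\Phi\le\frac{3L\alpha}\lambda\|\tilde y\|_\pi^2 .$$
Writing $z=\tilde y+\tilde z$, we obtain
$$\mathcal L\Phi=N_\lambda-2\langle\tilde y,\Gamma(\beta+I-Q)\tilde y\rangle_\pi-2\langle\tilde y,\Gamma(I-Q)\tilde z\rangle_\pi+e_1. \tag{5.3}$$

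The third term on the right is almost a time derivative. Put
$$\Psi=\langle\tilde z,\Gamma(I-Q)\tilde z\rangle_\pi=\min_h\big\{\|\tilde z-h\|_\pi^2+\lambda^{-1}\mathcal E(h)\big\}.$$
The equality can be checked in an eigenbasis of $Q$. The function $\Psi$ is continuous in time, is at most $\mathcal E(\tilde z)/\lambda$, and vanishes at times $0$ and $\infty$. Differentiating as before,
$$\dot\Psi=2\beta\langle\tilde y,\Gamma(I-Q)\tilde z\rangle_\pi+e_2,\qquad|e_2|\le L\alpha\Psi .$$
Hence
$$\Big|\int2\langle\tilde y,\Gamma(I-Q)\tilde z\rangle_\pi\Big|\le\frac{L}{K\lambda}\int\mathcal E(\tilde z).$$
By part (3), $\frac L{K\lambda}\mathcal E(\tilde z)\preceq\frac{2L\alpha}\lambda\|\tilde y\|_\pi^2$ at cost $C_0/\lambda$.

Combine this with (5.2) and (5.3), and use $L\alpha/\lambda\le L/K$. For both signs,
$$\pm\Big(N_\lambda-2\langle\tilde y,\Gamma(\beta+I-Q)\tilde y\rangle_\pi\Big)\preceq\frac{5L}K\|\tilde y\|_\pi^2\qquad\text{at cost }2C_0/\lambda .$$
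The operator $\Gamma(\beta+I-Q)$ is at most $I$, and it equals $I$ when $\lambda=\beta$. Since $5L/K\le1$, parts (4) and (5) follow after enlarging $C_0$. ∎

## 6 Proof of Lemma 3.5

Combine the martingale of $Z$ with the one in the hypothesis. This gives a martingale $M$ of size $2C_1$ such that
$$Z(\infty)-Z(0)+\sigma m\ \ge\ M(\infty)+\kappa_1\alpha\int R. \tag{6.1}$$

Only an endpoint of an edge of disagreement can change strategy, so changes occur at total rate at most $2R$. Put $\theta=\kappa_1\alpha/(8C_1^2)$, so that $2C_1\theta\le1$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the process
$$\exp\Big(-\theta M(t)-8C_1^2\theta^2\int_0^tR\Big)=\exp\Big(-\theta\Big[M(t)+\kappa_1\alpha\int_0^tR\Big]\Big)$$
is a supermartingale. Fatou's lemma, Markov's inequality and (6.1) give the tail bound.

Since $\mathbb E\int R<\infty$, the martingale $M$ is bounded in $L^2$, and $\mathbb EM(\infty)=0$. Before time $T$ we have $R\ge1$. Taking expectations in (6.1) gives the bound on $\mathbb E\,T$.

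For the last assertion, suppose $s'$ takes over. If $s_0=s'$, then (3.2) shows that the tail event occurs with $h=\kappa m$. If $s_0=s$, it occurs with $h=\kappa n-(C+\sigma)m$. This is at least $\kappa n/2$ when $m/n$ is below a small constant. ∎

## 7 Proof of Theorem 3.2

Let $\zeta$ be the indicator of $\mathsf C$, and write $x$ for $z$, so that $y=x-\bar x$. Then
$$U=(bP-c)\bar x,\qquad\dot U=\alpha(bP-c)y .$$
Let $\rho_i=\sum_jQ_{ij}(x_i-x_j)^2$ be the rate at which $i$ changes strategy. The sum $\sum_i d_i\rho_i$ is comparable to $R$.

For $a\ge0$ and $\lambda>0$, to be chosen in each part, define
$$q(t)=(1+t)(bt-c),\qquad\gamma(t)=\frac a{\lambda+1-t}-(bt+2b-c).$$
We use two identities. The first is a direct calculation, and the second holds because $P_{ii}=0$:
$$\psi(t):=q(t)-(1-t)\gamma(t)=2(b-c)-a\,\frac{1-t}{\lambda+1-t},\qquad\gamma(P)_{ii}=a\,g_\lambda(i)-(2b-c). \tag{7.1}$$
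The matrix $\gamma(P)$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and has bounded absolute row sums. Note also that $b/c>\Theta(g)$ is equivalent to $2(b-c)g>2b-c$, and likewise for the reverse inequality.

### 7.1 The Drift

Put $\hat U_i=(b-c)\bar x_i$. If $j=i$ or $j\sim i$, then $|U_j-\hat U_i|$ and $|\hat U_j-\hat U_i|$ are bounded by a constant times the sum of the absolute differences of $\bar x$ along the edges within distance two of $i$. So replacing $U_j$ or $\hat U_j$ by $\hat U_i$ in a Lipschitz coefficient makes an error $O(\|\nabla\bar x\|)$. In particular,
$$(Q-P)h=O(\|\nabla\bar x\|)\qquad\text{whenever }\max_i|h_i|\le C .$$

Let $\Lambda'(t)=F((b-c)t)^2$, and define
$$Z=\sum_i\pi_iy_i+\sum_id_i\Lambda(\bar x_i),\qquad\omega_i=F(\hat U_i)F'(\hat U_i),\qquad v_i=\sqrt{\omega_i}\,y_i .$$
By (3.1), the jump part of $\mathcal LZ$ is zero. Thus
$$\begin{aligned}\mathcal LZ&=\sum_i\dot f_i\sum_{j\sim i}f_j(y_i+y_j)+\alpha\sum_i\big(d_iF(\hat U_i)^2-\pi_i\big)y_i\\&=\alpha\sum_id_i\omega_i\,\big((bP-c)y\big)_i\big((I+P)y\big)_i+O(\alpha\|y\|\|\nabla\bar x\|).\end{aligned}$$
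Since $|y_i|\le1$ and $\sqrt{FF'}$ is Lipschitz, $\sqrt\omega\,Py=Pv+O(\|\nabla\bar x\|)$. Hence
$$\mathcal LZ=\alpha\langle v,q(P)v\rangle+O(\alpha\|y\|\|\nabla\bar x\|). \tag{7.2}$$

Now let $\Phi=\langle v,\gamma(P)v\rangle$. The jump part of its drift is
$$2\langle\gamma(P)v,\sqrt\omega\,(Q-I)x\rangle+\sum_i\gamma(P)_{ii}\,d_i\omega_i\rho_i .$$
Writing $x=y+\bar x$, we see that $\sqrt\omega\,(Q-I)x=(P-I)v+O(\|\nabla\bar x\|)$. Between jumps $|\dot v_i|\le C\alpha|y_i|$, so the flow part is $O(\alpha\|y\|^2)$.

Put $Z'=Z+\frac\alpha2\Phi$. By (7.1) and (7.2),
$$\alpha^{-1}\mathcal LZ'=\frac12\sum_i\big(a\,g_\lambda(i)-2b+c\big)d_i\omega_i\rho_i+\langle v,\psi(P)v\rangle+O(\mathrm{Err}), \tag{7.3}$$
where $\mathrm{Err}=\|y\|\|\nabla\bar x\|+\alpha\|y\|^2$.

By parts (2) and (3) of Lemma 3.4, $\|\nabla\bar x\|^2\preceq C\alpha\|y\|^2$ at cost $C$. Also $\mathrm{Err}\le(\eta/2+\alpha)\|y\|^2+\|\nabla\bar x\|^2/(2\eta)$. So for each fixed $\eta>0$ and all small $\alpha$,
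$$\mathrm{Err}\preceq\eta\|y\|^2\qquad\text{at cost }C/\eta. \tag{7.4}$$

The function $Z'$ has bounded jumps, and $|Z'|\le Cn$. Moreover, $Z'_{\mathsf C}-Z'_{\mathsf D}\ge f_-^2n$, and
$$Z'(0)-Z'_{s_0}=\pm F(w(s_0))^2\sum_{i\text{ switched}}d_i+O(\alpha m). \tag{7.5}$$
The sign is $+$ if $s_0=\mathsf D$ and $-$ if $s_0=\mathsf C$.

### 7.2 Part (a)

We have $2(b-c)g_->2b-c$. So we can choose $a<2(b-c)$ and $\lambda$ such that $a\min_ig_\lambda(i)\ge2b-c+\kappa$ for all large $n$. Then the first term in (7.3) is at least $\kappa R$.

On $[-1,1]$ we have $\psi\ge2(b-c)-a>0$, so the second term is at least $\kappa\|y\|^2$. By (7.4) with a small $\eta$, this absorbs the error. Thus $\kappa\alpha R\preceq\mathcal LZ'$ at cost $C\alpha$. By (7.5) and Lemma 3.5, $\mathsf C$ beats $\mathsf D$. ∎

### 7.3 Part (c)

Here $2(b-c)g_+<2b-c$, and in particular $g_+<\infty$. Apply Section 7.1 to the payoffs $\epsilon b$ and $\epsilon c$, with $a=0$. In this subsection, $o(1)$ refers to $\epsilon\to0$, and only the constants written $C_\epsilon$ may depend on $\epsilon$.

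As $\epsilon\to0$ we have $L\to0$. So for small $\epsilon$ we have $K=1$ and $\tilde y=y$. Uniformly in the state, $f_i\to F(0)$ and $\omega_i\to\omega_0=F(0)F'(0)$.

Put $\mathcal R=\sum_id_i\rho_i$. For $n\ge n_0(\alpha)$, we have $\max_ig_\alpha(i)\le g_++\epsilon$. Since $N_\alpha=\sum_i\Gamma_{ii}\pi_i\rho_i$, parts (1) and (5) of Lemma 3.4 give
$$\|y\|^2\preceq\big(\tfrac12g_++o(1)\big)\mathcal R\qquad\text{at cost }C/\alpha. \tag{7.6}$$

Choose $\eta$ in (7.4) so small that the error in (7.3) is bounded by $\epsilon^2\|y\|^2$ in the sense of $\preceq$. For small $\alpha$, we get
$$\mathcal LZ'\preceq\alpha\epsilon\,\omega_0\Big[\big(2(b-c)+o(1)\big)\|y\|^2-\big(\tfrac12(2b-c)-o(1)\big)\mathcal R\Big]\qquad\text{at cost }C_\epsilon\alpha .$$
Substituting (7.6),
$$\mathcal LZ'\preceq\tfrac12\alpha\epsilon\,\omega_0\big[2(b-c)g_+-(2b-c)+o(1)\big]\mathcal R\qquad\text{at cost }C\epsilon+C_\epsilon\alpha .$$

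For small $\epsilon$, the bracket is negative. The main term of (7.5) has absolute value at least $F(\min J)^2m$, which does not depend on $\epsilon$. So if we first fix a small $\epsilon$ and then take $\alpha$ small, (3.2) holds for $-Z'$ with $s=\mathsf D$ and $s'=\mathsf C$. Lemma 3.5 shows that $\mathsf D$ beats $\mathsf C$. ∎

### 7.4 Part (b)

Let $\Pi$ be the orthogonal projection onto constants for $\langle\cdot,\cdot\rangle$, and write $h^\circ=h-\Pi h$. The spectral gap gives $\|h^\circ\|^2\le\|\nabla h\|^2/\mu$. In particular, $\|x^\circ\|^2\le R/\mu$.

Let $W$ be the constant value of $(b-c)\Pi\bar x$, and put $\chi=F'(W)/F(W)$. Then
$$U-W=(bP-c)\bar x^\circ=O(\|\nabla\bar x\|).$$
In this part we use a normalized function,
$$Z=\mathrm{vol}\cdot p,\qquad p=\frac{\sum_i\pi_ix_i}{\sum_i\pi_i}.$$

Put $\ell_i=\dot f_i/f_i$, so that $\dot\pi_i=\pi_i((I+Q)\ell)_i$. The jump part of $\mathcal LZ$ vanishes, and
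$$\mathcal LZ=\frac{\mathrm{vol}}{\sum_i\pi_i}\,\big\langle(I+Q)\ell,\;x-p\big\rangle_\pi .$$
This expression does not change when a constant is added to $\ell$. Up to a constant,
$$\ell=\alpha\chi(bP-c)x^\circ+O(\alpha\|\nabla\bar x\|).$$

The vector $\pi_i-d_iF(W)^2$ is $O(\|\nabla\bar x\|)$. By Cauchy–Schwarz, so is the vector $\mathrm{vol}\cdot\pi_i/\sum_j\pi_j-d_i$. Also $\|x-p\|_\pi\le\|x^\circ\|_\pi\le C\sqrt R$, because $p$ is the $\pi$-mean of $x$. Replace the weights by $d_i$ and replace $Q$ by $P$. Since $q(P)x^\circ$ is orthogonal to constants, we obtain
$$\mathcal LZ=\alpha\chi\langle x^\circ,q(P)x^\circ\rangle+O(\alpha\sqrt R\,\|\nabla\bar x\|).$$

Let $\Phi=\chi\langle x^\circ,\gamma(P)x^\circ\rangle$. The diagonal entries of $\gamma(P)(I-\Pi)$ are $\gamma(P)_{ii}+O(1/n)$. We also have $(Q-I)x=(P-I)x^\circ+O(\|\nabla\bar x\|)$ and $|\dot\chi|\le C\alpha$. Computing as in Section 7.1, the function $Z'=Z+\frac\alpha2\Phi$ satisfies
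$$\alpha^{-1}\mathcal LZ'=\frac\chi2\sum_i\big(a\,g_\lambda(i)-2b+c+O(1/n)\big)d_i\rho_i+\chi\langle x^\circ,\psi(P)x^\circ\rangle+O\big(\sqrt R\,\|\nabla\bar x\|+\alpha R\big).$$

Choose $a>2(b-c)$ with $ag_+<2b-c$. Then choose $\lambda$ with $a\mu/(\lambda+\mu)\ge2(b-c)$. The first term is at most $-\kappa R$ for large $n$. The second is nonpositive, since $\psi\le0$ on $[-1,1-\mu]$. So for small $\alpha$,
$$\mathcal LZ'\le\alpha\big(-\kappa R+C\|\nabla\bar x\|^2\big).$$

For $n\ge n_0(\alpha)$ we have $\max_ig_\beta(i)\le g_++1$, so $N_\beta\le CR$ by Lemma 3.4(1). Parts (2), (3) and (5) of that lemma give
$$\|\nabla\bar x\|^2\preceq C\beta\|\tilde y\|_\pi^2\preceq C\alpha R\qquad\text{at total cost }C .$$
Hence $\mathcal LZ'\preceq-\kappa\alpha R$ at cost $C\alpha$, for small $\alpha$.

The function $Z'$ has bounded jumps, and $|Z'|\le Cn$. Its limits are $Z'_{\mathsf D}=0$ and $Z'_{\mathsf C}=\mathrm{vol}$, and $Z'(0)=\sum_id_ix_i(0)+O(\alpha m)$. Lemma 3.5, applied to $-Z'$, shows that $\mathsf D$ beats $\mathsf C$. ∎

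## 8 Graphs with Large and Small Girth

We now evaluate the criteria. All statements hold for every fitness function.

**Proposition 8.1.** *Every family with degrees at most $k$ has $g_-\ge(k-1)/(k-2)$, so $\mathsf C$ beats $\mathsf D$ whenever $b/c>k/2$. On a family of $k$-regular expanders whose girth tends to infinity, $\mathsf D$ beats $\mathsf C$ whenever $1<b/c<k/2$.*

*Proof.* Away from its starting point, the walk on $G$ moves closer to that point with probability at least $1/k$. Otherwise its distance grows by at most 1. On the $k$-regular tree, the walk moves closer with probability exactly $1/k$, and otherwise moves away. So the walks can be coupled so that the first return time $\tau$ on $G$ is no larger than on the tree.

Since $g_\lambda(i)^{-1}=(1+\lambda)(1-\mathbb E(1+\lambda)^{-\tau})$, the tree has the smallest Green function. Its return probability is $r=1/(k-1)$, which gives $g=(k-1)/(k-2)$ and $\Theta(g)=k/2$. A $k$-regular family whose girth tends to infinity is homogeneous, with the tree as $G_\infty$. Now apply Theorem 3.2(a) and (b). ∎

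Such expanders exist, for example the Ramanujan graphs of [13]. Short cycles at every vertex strictly lower the threshold.

**Proposition 8.2.** *Suppose the graphs are $k$-regular and every vertex lies on a cycle of length at most $l$. Then*
$$g_-\ge\frac{k-1}{k-2}\Big(1+\frac2{(k-1)^l}\Big),$$
*and therefore $\Theta(g_-)<k/2$.*

*Proof.* Lift the walk to the $k$-regular tree, starting at a lift $o$ of $i$. Then $g_\lambda(i)$ is the sum of the tree's Green function from $o$ to all lifts of $i$. Going around the cycle in its two directions gives two further lifts within distance $l$ of $o$. As $\lambda\to0$, the tree's Green function at distance $d$ tends to $\frac{k-1}{k-2}(k-1)^{-d}$. ∎

**Proposition 8.3.** *Suppose every ball of radius $l\ge1$ in every member of the family has at most $Cl^2$ vertices. Then the family is uniformly recurrent, and $\mathsf C$ beats $\mathsf D$ whenever $b>c$.*

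*Proof.* Fix $i$ and $l\ge2$, and put
$$h_j=\Big(1-\frac{\log(1+\mathrm{dist}(i,j))}{\log(1+l)}\Big)_+ .$$
Summing over dyadic shells gives $\|\nabla h\|^2\le C/\log l$, and clearly $\|h\|^2\le Cl^2$. Use the best multiple of $h$ in (5.1) with $f\equiv1$. This gives
$$g_\lambda(i)\ge\big(C\lambda l^2+C/\log l\big)^{-1}.$$
Taking $l=\lambda^{-1/4}$ shows that $g_\lambda(i)\ge\kappa\log(1/\lambda)$ for small $\lambda$. Now apply Theorem 3.1(a). ∎

This covers cycles, two-dimensional tori and arbitrary finite connected subgraphs of $\mathbb Z^2$. The table compares the thresholds on some homogeneous families.

| Family | $r$ | No memory, weak selection [6] | Long memory, $(1+r)/(2r)$ |
|---|---|---|---|
| Two-dimensional tori | $1$ | $4$ | $1$ |
| Three-dimensional tori | $0.3405\ldots$ | $6$ | $1.968\ldots$ |
| $k$-regular, girth $\to\infty$ | $1/(k-1)$ | $k$ | $k/2$ |

## 9 Discussion

### 9.1 Other Games and Update Rules

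Theorem 3.1(a) extends to games among groups of nearby players, such as public goods games. Suppose $u_i\in J$ depends on the strategies within a fixed distance of $i$, and equals $w(s)$ when all of them are $s$. Then $u-z$ is still of boundary order, which is all that Section 4 needs.

It also extends to pairwise comparison. There, $i$ picks a uniform neighbor $j$ and copies it with probability $f_j/(f_i+f_j)$. For exponential $F$, this is the Fermi rule. The rule is reversible for $\pi_i=d_if_i$, with edge weights $f_if_j/(f_i+f_j)$, and these satisfy (2.1). With these weights, the proof of Lemma 3.4 is unchanged apart from the constants in part (1). In Claim 3.3 and the proof of Theorem 3.1(a), one replaces $F^2$ by $F$.

### 9.2 Limits of the Results

The results concern long memory, and they make no claim about the memoryless rule. The required memory depends on the game and on $F$. The proof of Theorem 3.1(a) needs the Green function at the scale of the memory to exceed a constant. In two dimensions the Green function grows only logarithmically, so that memory can be very long.

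One case of the threshold remains open. On homogeneous transient families that are not expanders, such as three-dimensional tori, we prove that defection wins below $(1+r)/(2r)$ only when the payoffs are small. We expect the same conclusion for all payoffs.

## References

[1] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, Chapter 14.

[2] B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau and M. A. Nowak. Evolutionary dynamics on any population structure. *Nature* 544, 2017.

[3] C. Alós-Ferrer. Learning, memory, and inertia. Working Paper 0003, Department of Economics, University of Vienna, 2000.

[4] C. Alós-Ferrer and S. Weidenholzer. Contagion and efficiency. *J. Econom. Theory* 143, 2008.

[5] J. Bergin and D. Bernhardt. Cooperation through imitation. *Games Econom. Behav.* 67, 2009.

[6] Y.-T. Chen. Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs. *Ann. Appl. Probab.* 23, 2013.

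[7] J. T. Cox, R. Durrett and E. Perkins. Voter model perturbations and reaction diffusion equations. *Astérisque* 349, 2013.

[8] Z. Danku, M. Perc and A. Szolnoki. Knowing the past improves cooperation in the future. *Sci. Rep.* 9, 2019.

[9] I. Eshel, L. Samuelson and A. Shaked. Altruists, egoists, and hooligans in a local interaction model. *Amer. Econom. Rev.* 88, 1998.

[10] R. Holley and T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.* 3, 1975.

[11] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[12] L. Lehmann. Space-time relatedness and Hamilton's rule for long-lasting behaviors in viscous populations. *Amer. Nat.* 175, 2010.

[13] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.

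[14] V. H. Manshadi and A. Saberi. Prisoner's dilemma on graphs with large girth. arXiv preprint, 2011.

[15] H. Ohtsuki, C. Hauert, E. Lieberman and M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441, 2006.

[16] S.-M. Qin, Y. Chen, X.-Y. Zhao and J. Shi. Effect of memory on the prisoner's dilemma game in a square lattice. *Phys. Rev. E* 78, 2008.
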